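\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent\textit{Proof}\ }{\hfill$\Box$\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\mass}{\operatorname{mass}}

\begin{document}

\title{A Sharp Angle Condition for Finite Switching in Optimal Control Problems involving Driftless Sweeping Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider sweeping processes on a compact or polyhedral convex set with nonempty interior, driven without drift by an input whose position and velocity lie in convex sets. We determine the sweeping sets for which the number of switchings needed to attain any reachable point has a bound depending only on the set and on the maximal length of the input. They are the polyhedra in which, at each point, the active normals are pairwise orthogonal, except for at most one pair with positive inner product. On these sets, an optimal control problem with convex data reduces to finitely many finite dimensional convex programs. On every other polyhedron, the optimal processes of suitable polyhedral problems with end point constraints reproduce the orbits of any given continuous piecewise affine map of a cube. If such a polyhedron is rational, no algorithm approximates the optimal end points of all its rational polyhedral problems.
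\end{abstract}

\section{Introduction}

Moreau's sweeping process \cite{Mo} describes a point carried along by a moving set. Its controlled version,
\begin{equation}\label{SP}
\dot x(t)\in f(t,x(t),u(t))-N_{C(t)}(x(t)),\qquad u(t)\in U,
\end{equation}
appears in models of plasticity, hysteresis and crowd motion, and necessary optimality conditions for it have been studied intensively; see, for example, \cite{AC}, \cite{CMN}, \cite{PFS19} and \cite{HP}.

De Pinho, Ferreira and Smirnov \cite{PFS} proved a Maximum Principle for problems with end point constraints in which $C(t)=\{x:\psi^i(t,x)\le 0,\ i=1,\dots,I\}$ may have corners. They require the gradients of the nearly active constraints to have a diagonally dominant Gramian matrix and to satisfy
\begin{equation}\label{angle}
\langle\nabla_x\psi^i,\nabla_x\psi^j\rangle\ge 0 .
\end{equation}
Thus no corner may be sharper than a right angle. The Maximum Principles of \cite{NZ} and \cite{CZ} keep a dominance hypothesis but do not need \eqref{angle}; see also \cite{BRB}. This suggests that \eqref{angle} is only a by-product of a method of proof.

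The purpose of necessary conditions is to find optimal processes. In the example that closes \cite{PFS}, they are used to argue that the optimal control switches once, which leaves a finite dimensional problem. Numerical methods also search among piecewise constant controls; see \cite{Nour}. We ask for which sweeping sets such a reduction can be made exactly. A drift can produce infinitely many switchings with no sweeping at all, as in Fuller's problem \cite{Fu}. To isolate the effect of the set, we study
$$
(P)\left\{
\begin{array}{l}
\mbox{Minimize }\ \phi(x(T),z(T))\\[1mm]
\mbox{subject to}\\[1mm]
\hspace{8mm}\dot x(t)\in Bu(t)-N_C(x(t)),\quad \dot z(t)=u(t)\in U\quad\mbox{a.e. }t\in[0,T],\\[1mm]
\hspace{8mm}z(t)\in Z\quad\mbox{for all }t\in[0,T],\\[1mm]
\hspace{8mm}(x(0),z(0))=(x_0,z_0),\qquad (x(T),z(T))\in C_T,
\end{array}\right.
$$
where $C\subset\R^n$ and $U,Z\subset\R^m$ are convex and $B$ is a matrix. The point $x-Bz$ is swept by the set $C-Bz(t)$. So this is Moreau's original process, with the set translated by an actuator $z$ of limited velocity and limited stroke. If $C=\R^n$, constant controls are enough.

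We show that the answer is an angle condition, called (AC) below: $C$ is a polyhedron and, at each of its points, at most one pair of active normals fails to be orthogonal, that pair satisfying \eqref{angle}. More precisely, for a compact or polyhedral convex set $C$ with nonempty interior, we prove the following.
\begin{itemize}
\item Under (AC), every reachable point is attained with a bounded number of switchings. For a cone, $19n$ constant pieces suffice, whatever $m$, $B$, $U$, $Z$ and $T$ are.
\item On every polyhedron violating (AC) there are problems with polyhedral data whose optimal processes reproduce any prescribed continuous piecewise affine dynamics on a cube. If the polyhedron is rational, no algorithm approximates optimal end points for all rational polyhedral data.
\item If $C$ is not a polyhedron, no bound on the number of switchings holds uniformly in the other data, even for inputs of length at most one.
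\end{itemize}
For polygons, and for polyhedra with two facets, (AC) is exactly \eqref{angle} for the active constraints. In these cases the hypothesis of \cite{PFS} is the precise border between problems solvable by linear programming and algorithmically unsolvable ones. The negative results use the freedom to choose $m$ and $Z$. The impossibility result concerns optimal processes, and says nothing about approximating the optimal cost.

For an interval, the positive result reflects the classical memory erasure of the scalar play operator \cite{BS}. The closest classification we know is that of Brokate and Christof \cite{BC}. They characterize directional differentiability of polyhedral play and stop operators by an angle condition with the sign opposite to \eqref{angle}. Chaotic optimal syntheses for systems with drift are constructed in \cite{ZLH}. Gamarnik and Katz \cite{GK} proved that stability is undecidable for Skorokhod problems, encoding a counter machine in a large matrix of oblique reflections. Here the reflection is normal and the set is given in advance; it may be any triangle. We borrow three ideas from computer science: continuous counters with zero tests \cite{BH}, the evaluation of circuits by linear programs \cite{DLR}, and the simulation of machines by piecewise affine maps \cite{KCG}.

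Section \ref{Prel} contains the notation and the assumptions. The reduction to finitely many switchings is proved in section \ref{Fin}, and section \ref{Wild} treats the remaining polyhedra. In section \ref{Class} we deal with nonpolyhedral sets and state the classification, Theorem \ref{main}. We close with a planar example in which the transition can be computed by hand.

\section{Preliminaries}\label{Prel}

\noindent{\bf Notation}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$ norm and $\mathbf 1$ for a vector of ones. Inequalities between vectors and the positive part $\zeta^+$ are taken componentwise. The normal cone $N_C$ is that of convex analysis. For $i\in\{1,2\}$ we put $i'=3-i$. The words \emph{piecewise constant} and \emph{piecewise affine} always refer to finitely many pieces.

\begin{definition}
A process is a Lipschitz pair $(x,z)$ satisfying the constraints of $(P)$, except possibly the one involving $C_T$. It is admissible if it satisfies that one too. The reachable set $\mathcal R$ consists of the end points $(x(T),z(T))$ of all processes.
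\end{definition}

\noindent{\bf Assumptions on the data of $\mathbf{(P)}$}
\begin{itemize}
\item[A1:] $C$ is convex with nonempty interior, and it is compact or a polyhedron.
\item[A2:] $U$ is nonempty, compact and convex, $Z$ is closed and convex, and $(x_0,z_0)\in C\times Z$.
\item[A3:] $C_T$ is closed and $\phi$ is continuous.
\end{itemize}
The data are \emph{polyhedral} if $U$, $Z$ and $C_T$ are polyhedra and $\phi$ is linear. They are \emph{rational} if they can be described by rational numbers. We set
$$\ell=T\max_{u\in U}|Bu|.$$

\begin{definition}
The set $C$ has the finite switching property if there is an integer $N$ such that, for all $m$ and all data satisfying (A2) and $\ell\le1$, every point of $\mathcal R$ is attained by a piecewise constant control with at most $N$ pieces.
\end{definition}

We recall some standard facts \cite{Br}. For $v\in L^\infty$ and $x(0)\in C$, the inclusion $\dot x\in v-N_C(x)$ has a unique solution, and $|\dot x|\le|v|$ a.e. Two solutions with the same initial point and inputs $v,\tilde v$ satisfy
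\begin{equation}\label{L1}
|x(t)-\tilde x(t)|\le\int_0^t|v-\tilde v|\,ds .
\end{equation}
This applies to any Lipschitz curve $\tilde x$ in $C$ starting at $x(0)$, with $\tilde v=\dot{\tilde x}$.

A polyhedron will be written, without redundant inequalities, as
$$C=\{x: s_i(x)=b_i-\langle a_i,x\rangle\ge0,\ i=1,\dots,I\},\qquad |a_i|=1 .$$
We put $I(x)=\{i:s_i(x)=0\}$ and $c_{ij}=\langle a_i,a_j\rangle$. Our angle condition reads as follows.
\begin{itemize}
\item[AC:] $C$ is a polyhedron. For each $x\in C$, at most one pair $\{i,j\}\subset I(x)$, $i\ne j$, has $c_{ij}\neq0$, and for that pair $c_{ij}>0$.
\end{itemize}
Polygons without acute angles satisfy (AC), and so do their products with boxes. No triangle does. The regular dodecahedron has $c_{ij}=1/\sqrt5$ for adjacent facets. Its active normals therefore satisfy both \eqref{angle} and diagonal dominance, but it violates (AC).

For a process on a polyhedron we have
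\begin{equation}\label{rep}
x(t)=x_0+B(z(t)-z_0)-\sum_i\Xi_i(t)a_i .
\end{equation}
Here $\Xi_i$ is Lipschitz and nondecreasing, $\Xi_i(0)=0$, and $\dot\Xi_i=0$ a.e.\ where $s_i(t):=s_i(x(t))>0$. Let $y_i=\langle a_i,x_0+B(z-z_0)\rangle-b_i$, an affine function of $z$. Then $s_i=\sum_jc_{ij}\Xi_j-y_i$, and Skorokhod's formula for reflection on a half line gives, for $t\le\bar t$,
\begin{equation}\label{Sk}
\Xi_i(\bar t)=\max\Big\{\Xi_i(t),\ \max_{[t,\bar t]}\Big(y_i-\sum_{j\ne i}c_{ij}\Xi_j\Big)\Big\}.
\end{equation}

A polyhedral constraint $Z=\{z:Dz\le q\}$ can be absorbed into \eqref{SP}. Add a variable $\chi$ with $\dot\chi\in-Du-N_{\R^k_+}(\chi)$ and $\chi(0)=q-Dz_0$. By \eqref{Sk}, $z$ stays in $Z$ if and only if $\chi(T)=q-Dz(T)$. So a polyhedral problem $(P)$ is an end point constrained problem for \eqref{SP}, with $f$ linear in $u$ and independent of $(t,x)$, on the product of $C$ and a large box.

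\begin{lemma}\label{chord}
Let $C$ be a polyhedron and let $t<\bar t$. Suppose that every $i$ with $\Xi_i(\bar t)>\Xi_i(t)$ is active at both $x(t)$ and $x(\bar t)$. Replacing $(x,z,\Xi)$ on $[t,\bar t]$ by its affine interpolant then gives a process.
\end{lemma}
\begin{proof}
The sets $C$, $Z$ and $U$ are convex and \eqref{rep} is an affine relation. Each constraint whose $\Xi_i$ increases is active along the whole chord.
\end{proof}

Let $\mathcal R_N$ be the set of end points of those processes for which $(x,z)$ is piecewise affine with at most $N$ pieces.

\begin{lemma}\label{RN}
If $C$ is a polyhedron, then $\mathcal R_N$ is a finite union of compact convex sets. These are polytopes when $U$ and $Z$ are polyhedra.
\end{lemma}
\begin{proof}
Nodes $(t_k,x_k,z_k)$, with $0=t_0\le\dots\le t_N=T$, define such a process if and only if there are sets $J_1,\dots,J_N\subset\{1,\dots,I\}$ such that, for all $k\ge1$,
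\begin{equation}\label{nodes}
\begin{array}{c}
x_k\in C,\quad z_k\in Z,\quad z_k-z_{k-1}\in(t_k-t_{k-1})U,\\[1mm]
s_j(x_{k-1})=s_j(x_k)=0\quad(j\in J_k),\\[1mm]
B(z_k-z_{k-1})-(x_k-x_{k-1})\in\operatorname{cone}\{a_j:j\in J_k\}.
\end{array}
\end{equation}
Here cone denotes the convex cone generated. For necessity, take for $J_k$ the active set inside the $k$th piece. For sufficiency, interpolate, noting that \eqref{nodes} implies $|x_k-x_{k-1}|\le|B(z_k-z_{k-1})|$, so that pieces of zero duration are trivial. For fixed $J_1,\dots,J_N$ the set of nodes is compact and convex, and it is a polytope if $U$ and $Z$ are polyhedra.
\end{proof}

\section{Reduction to Finitely Many Switchings}\label{Fin}

We begin with two constraints: $I=2$ and $c=c_{12}\in[0,1[$. The \emph{edge} is the set $\{s_1=s_2=0\}$. Given a process, a closed time interval is a \emph{block of type $i$}, $i=1,2$, if $\Xi_{i'}$ is constant on it. The increment of $\Xi_i$ over it is the \emph{push} of the block. An interval is a \emph{block of type $0$} if $x$ lies on the edge at both of its ends.

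The next lemma says that part of a push can be postponed. It is the only place where the sign of $c$ is used.

\begin{lemma}\label{exchange}
Suppose that, on some interval, a process avoids the edge and consists of three consecutive blocks of types $1,2,1$ with positive pushes. Then there is a process on that interval with the same initial and final values of $(x,z)$, again made of blocks of types $1,2,1$, whose first push is smaller.
\end{lemma}
\begin{proof}
Let $t_k^-$ and $t_k^+$ be the first and last times in the $k$th block at which the constraint of that block is active. The pushes are positive and the edge is avoided, so
$$t_1^-<t_1^+<t_2^-<t_2^+<t_3^- .$$
Apply Lemma \ref{chord} on the four intervals between these times. The pushes do not change. On $[t_1^-,t_3^-]$, the function $s_1$ now vanishes exactly on $[t_1^-,t_1^+]\cup\{t_3^-\}$, and $s_2$ exactly on $[t_2^-,t_2^+]$. Since $y_i=\Xi_i+c\,\Xi_{i'}-s_i$, we have the following strict monotonicities:
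\begin{itemize}
\item $y_1$ increases on $[t_1^-,t_1^+]$, decreases on $[t_1^+,t_2^-]$ and increases on $[t_2^+,t_3^-]$;
\item $y_2$ increases on $[t_1^+,t_2^+]$ and decreases on $[t_2^+,t_3^-]$.
\end{itemize}

Take a small $\epsilon>0$. Replace $z$ by its chord on the interval around $t_1^+$ where $y_1\ge y_1(t_1^+)-\epsilon$. Do the same on the interval around $t_2^+$ where $y_2\ge y_2(t_2^+)-c\epsilon$; this makes sense because $c\ge0$. The two peaks are lowered by exactly $\epsilon$ and $c\epsilon$. The new path $\bar z$ satisfies the constraints given by $U$ and $Z$. By \eqref{L1}, the corresponding $\bar x$ is within $O(\epsilon)$ of $x$.

Let $\tau_1$ and $\tau_2$ be the midpoints of $[t_1^+,t_2^-]$ and $[t_2^+,t_3^-]$. For $x$, and hence for $\bar x$, constraint $2$ is inactive on $[t_1^-,\tau_1]$ and on $[\tau_2,t_3^-]$, while constraint $1$ is inactive on $[\tau_1,\tau_2]$. Using \eqref{Sk} on these three intervals in turn, we get
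\begin{align*}
\bar\Xi_1(\tau_1)&=y_1(t_1^+)-\epsilon-c\,\Xi_2(t_1^-)=\Xi_1(\tau_1)-\epsilon,\\
\bar\Xi_2(\tau_2)&=y_2(t_2^+)-c\epsilon-c\,(\Xi_1(\tau_1)-\epsilon)=\Xi_2(\tau_2),\\
\bar\Xi_1(t_3^-)&=\max\{\Xi_1(\tau_1)-\epsilon,\ y_1(t_3^-)-c\,\Xi_2(\tau_2)\}=\Xi_1(t_3^-).
\end{align*}
So the two processes coincide from $t_3^-$ on. The times $\tau_1,\tau_2$ divide the new one into blocks of types $1,2,1$, and its first push is smaller by $\epsilon$.
\end{proof}

\begin{proposition}\label{two}
If $I=2$ and $c_{12}\ge0$, then $\mathcal R=\mathcal R_{19}$.
\end{proposition}
\begin{proof}
Affine interpolants of $z$ on uniform grids satisfy the constraints, and their derivatives converge to $\dot z$ in $L^1$. By \eqref{L1} and the closedness of $\mathcal R_{19}$, it is enough to treat an end point attained by a piecewise constant control.

Such a process has a finite partition into blocks. Indeed, consider an interval where $u$ is constant. The part between the first and last visits to the edge, if there are any, is a block of type $0$. If $\Xi_i$ increases away from the edge, then $\langle a_i,Bu\rangle>0$, and $x$ slides on facet $i$ until it meets the edge. So each remaining part is a block of type $1$ or $2$.

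Among all processes with the given end point, and all their finite partitions into blocks, choose one with the least number $K$ of blocks of types $1$ and $2$. We claim that $K\le6$. Suppose not, and let $L_1,\dots,L_7$ be the first seven of these blocks.

We first arrange that the edge is visited on the interval spanned by $L_1,L_2,L_3$. This is already so if that interval contains a block of type $0$. Otherwise the three blocks are consecutive and, by minimality, their types alternate, say $1,2,1$. Consider all processes on this interval with the same initial and final values, together with a division into three possibly degenerate blocks of types $1,2,1$. This family is compact under uniform convergence of the processes and convergence of the division points. Indeed, the processes are uniformly Lipschitz, $U$ is convex, $\Xi$ is an affine function of $(x,z)$ by \eqref{rep}, and the property that $\Xi_i$ is locally constant where $s_i>0$ passes to uniform limits. Choose a member whose first push is least, and insert it in our process. Its three pushes are positive, since otherwise two blocks could be merged. By Lemma \ref{exchange}, it visits the edge.

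In the same way we arrange a visit on the interval spanned by $L_5,L_6,L_7$. The interval between the two visits is a block of type $0$ containing $L_4$. This lowers $K$, a contradiction.

Thus $K\le6$. By minimality, no block of type $1$ or $2$ lies between two blocks of type $0$, so the latter can be merged into one. Lemma \ref{chord} replaces it by one affine piece. It also replaces each block of type $i$ by at most three pieces, with nodes at the first and last contacts with facet $i$. This gives at most $19$ pieces.
\end{proof}

For any polyhedron there is $\varrho>0$ such that, for every $x\in C$, the facets $i$ with $s_i(x)\le\varrho$ have a common point. Indeed, if the facets indexed by $J$ have none, the linear program $\min_{x\in C}\max_{j\in J}s_j(x)$ has a positive value, and there are finitely many $J$. For a cone we may take $\varrho=\infty$.

\begin{theorem}\label{T1}
Assume (A1), (A2) and (AC), and let $N=19n(1+\lfloor\ell/\varrho\rfloor)$. Every point of $\mathcal R$ is attained by a piecewise constant control with at most $N$ pieces, and $\mathcal R=\mathcal R_{(n+1)N}$.
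\end{theorem}
\begin{proof}
Take a process and divide $[0,T]$ into $1+\lfloor\ell/\varrho\rfloor$ equal intervals. On each of them, any trajectory moves by less than $\varrho$, whether or not some constraints are deleted. So we may delete those with $s_i>\varrho$ at the start of the interval. It therefore suffices to obtain $19n$ pieces when all the facets have a common point. In that case (AC) makes the normals linearly independent, and $I\le n$.

Suppose that there is a nonorthogonal pair, say $\{1,2\}$. By orthogonality, $\hat x=x+\sum_{j\ge3}\Xi_ja_j$ is the trajectory generated by $z$ on the set $\{s_1\ge0,\ s_2\ge0\}$, and
$$\Xi_j(t)=\max_{[0,t]}y_j^+\qquad(j\ge3).$$
For each $j\ge3$, mark a time at which $y_j$ attains its maximum $M_j$. Replace $Z$ by its intersection with the sets $\{y_j\le M_j\}$, $j\ge3$. The marked times cut the interval into at most $n-1$ parts. Apply Proposition \ref{two} to $(\hat x,z)$ on each part. The final value of $(\hat x,z)$ and all the maxima $M_j$ are preserved, and hence so is the final value of $x$. We obtain at most $19(n-1)$ pieces.

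If all the normals are orthogonal, mark a time for every $j$ and join the corresponding values of $z$, and its two ends, by chords. This gives at most $n+1$ pieces.

In either case, on each piece a running maximum $\Xi_j$ is the maximum of a constant and an affine function. So each piece splits into at most $n+1$ parts on which $(x,z)$ is affine.
\end{proof}

Under (A1)--(A3) and (AC), then, $(P)$ is equivalent to minimizing $\phi(x_N,z_N)$ subject to the end point constraint and \eqref{nodes}, with $(n+1)N$ in place of $N$, over the finitely many choices of the sets $J_k$. These programs are convex if $\phi$ and $C_T$ are convex, and linear if the data are polyhedral.

\section{Polyhedra Violating the Angle Condition}\label{Wild}

In this section $C$ is a polyhedron for which (AC) fails at a point $x_0$. Let $\mathcal K=\{d:\langle a_j,d\rangle\le0,\ j\in I(x_0)\}$ be the tangent cone there, and let $\mathcal K_j$ be its facets. We first reduce the geometry to three configurations.

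\begin{lemma}\label{config}
After renumbering, there are a set $J$ with $\{1,2\}\subset J\subset I(x_0)$ and vectors $d_1,d_2\in\mathcal K$ with the following properties. The $a_j$, $j\in J$, are linearly independent. The constraints of $\mathcal K$ active at $d_i$ are exactly those in $J\setminus\{i'\}$. Moreover, one of these alternatives holds:
\begin{itemize}
\item[\bf(i)] $J=\{1,2\}$ and $c_{12}<0$;
\item[\bf(ii)] $J=\{1,2,3,4\}$, $c_{13}>0$, $c_{24}>0$, and the other pairs in $J$ are orthogonal;
\item[\bf(iii)] $J=\{1,2,3\}$, $c_{12}\ge0$, $c_{13}>c_{12}c_{23}\geq0$ and $c_{23}>c_{12}c_{13}\geq0$.
\end{itemize}
\end{lemma}
\begin{proof}
If some pair has a negative product, call it $\{1,2\}$ and take $d_i$ in the relative interior of $\mathcal K_i$. This gives (i). Otherwise, the graph on $I(x_0)$ formed by the pairs with positive product has at least two edges. If each of its components has at most two vertices, all the active normals are linearly independent. Their products with $d_i$ can then be prescribed freely, and we get (ii).

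It remains to consider a component $S$ with at least three vertices. Call $k$ and $l$ \emph{adjacent} if $\dim(\mathcal K_k\cap\mathcal K_l)=n-2$. We use the following observation.
\begin{quote}
$(*)$ If $\langle b,a_k\rangle>0$ and $\langle b,a_j\rangle>0$ for some $j\ne k$, then $\langle b,a_l\rangle>0$ for some $l$ adjacent to $k$.
\end{quote}
To see this, take $d$ in the relative interior of $\mathcal K_j$ and $t>0$ with $\langle a_k,d+tb\rangle=0$. If the conclusion failed, $d+tb$ would satisfy all the constraints adjacent to $k$. These define $\mathcal K_k$ within its hyperplane. So $d+tb\in\mathcal K$, which contradicts $\langle a_j,d+tb\rangle>0$.

By $(*)$ with $b=a_k$, $k\in S$, some adjacent pair in $S$ has a positive product. Let $\{1,3\}$ be an adjacent pair in $S$ with the largest product. As $S$ is connected, $c_{1j}+c_{3j}>0$ for some $j\ne1,3$. The vectors $a_3-c_{13}a_1$ and $a_1-c_{13}a_3$ add up to $(1-c_{13})(a_1+a_3)$. Exchanging $1$ and $3$ if necessary, we may thus assume that $b=a_3-c_{13}a_1$ satisfies $\langle b,a_j\rangle>0$.

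We have $\langle b,a_3\rangle>0$ and $\langle b,a_1\rangle=0$. Hence $(*)$ gives an index adjacent to $3$ and different from $1$, which we call $2$, with $c_{23}>c_{12}c_{13}$. Then $2\in S$, and maximality gives $c_{13}\ge c_{23}>c_{12}c_{23}$. Take $d_i$ in the relative interior of $\mathcal K_i\cap\mathcal K_3$, a face contained in exactly two facets. Multiplying a linear relation among $a_1,a_2,a_3$ by $d_1$ and by $d_2$ shows that it is trivial. This gives (iii).
\end{proof}

We now build a problem $(P)$ from an $l\times l$ matrix $A$ whose absolute row sums and column sums are at most $1/4$. Define the polyhedral cones
\begin{align*}
Q&=\{(\mu,\zeta)\in\R\times\R^l:\ 0\le\zeta\le\mu\mathbf 1\},\\
\Gamma&=\{((\mu,\zeta),(\mu/2,\bar\zeta))\in Q\times Q:\ \bar\zeta\ge A\zeta\},
\end{align*}
and write $\mass(\mu,\zeta)=\mu$. An element of $Q$ with zero mass is zero. The actuator variable is $z=(f_1,h_1,g_1,f_2,h_2,g_2)\in(\R^{1+l})^6$. We take $z_0=0$ and $T=1$, and define the polytope $U$ by
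$$(\dot f_i,\dot h_i)\in\Gamma,\qquad\dot g_i\in Q,\qquad\mass(\dot f_1+\dot f_2+\dot g_1+\dot g_2)\le3 .$$
Introduce four \emph{stores} and the position constraint
$$X_i=f_i-g_i,\qquad Y_i=g_{i'}-h_i,\qquad Z=\{z:X_1,Y_1,X_2,Y_2\in Q\}.$$
Material thus circulates along $Y_1\to X_1\to Y_2\to X_2\to Y_1$. It is transformed according to $\Gamma$, and its mass doubles, in each passage from $Y_i$ to $X_i$. Put
$$\mu_i=\mass(X_i+Y_i),\qquad V_i=\mass h_i .$$
Along any process, $r:=\mu_1+\mu_2=V_1+V_2$ is nondecreasing. Finally, define $B$ by
$$Bz=\mu_1d_1+\mu_2d_2+\epsilon_1V_1a_1+\epsilon_2V_2a_2 .$$
We scale down $d_1,d_2$ and then choose $\epsilon_1,\epsilon_2>0$ so that $\ell\le1$ and
\begin{equation}\label{small}
\begin{array}{ll}
\max_i|d_i|+\max_i\epsilon_i<s_j(x_0)&\mbox{for }j\notin I(x_0),\\[1mm]
\max_i\epsilon_i<\min_i|\langle a_j,d_i\rangle|&\mbox{for }j\in I(x_0)\setminus J.
\end{array}
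\end{equation}
If $C$ is rational, then $x_0$, $d_i$ and $\epsilon_ia_i$ can be chosen rational.

For $\zeta_0\in[0,1]^l$, let $(P_{A,\zeta_0})$ be the problem with these data and the end point constraint
\begin{equation}\label{target}
x(1)=x_0+d_1,\qquad X_1(1)=(1,\zeta_0),\qquad Y_1(1)=X_2(1)=Y_2(1)=0 .
\end{equation}
Its cost is the sum of the last $l$ coordinates of $h_1(1)+h_2(1)$.

The next proposition shows that the single condition on $x(1)$ forces the material to circulate in separate rounds.

\begin{proposition}\label{rounds}
For each admissible process of $(P_{A,\zeta_0})$ there are times $1=t_0>t_1>\dots$ and vectors $\zeta_k$ such that
\begin{equation}\label{LP}
(A\zeta_k)^+\le\zeta_{k+1}\le2^{-k-1}\mathbf 1\qquad(k\ge0).
\end{equation}
At time $t_k$ the only nonzero store is $X_1$ for even $k$ and $X_2$ for odd $k$, and it equals $(2^{-k},\zeta_k)$. Moreover,
\begin{equation}\label{total}
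h_1(1)+h_2(1)=\sum_{k\ge1}(2^{-k},\zeta_k).
\end{equation}
Conversely, each sequence satisfying \eqref{LP} arises from an admissible process.
\end{proposition}
\begin{proof}
\emph{Step 1.} Take an admissible process. Then $r\le1$, and $\tilde x=x_0+\mu_1d_1+\mu_2d_2$ lies in $C$. By \eqref{L1}, $|x-\tilde x|\le r\max_i\epsilon_i$. By \eqref{small}, no constraint outside $J$ is active when $r>0$. While $r=0$ we have $Bz=0$ and $x=x_0$, and there is no reaction. Hence, with $E_i=\epsilon_iV_i-\Xi_i$,
$$x-\tilde x=E_1a_1+E_2a_2-\sum_{j\in J\setminus\{1,2\}}\Xi_ja_j .$$
The left side vanishes at $t=1$. By linear independence and monotonicity, $\Xi_j\equiv0$ for $j\neq1,2$, and $E=(E_1,E_2)$ vanishes at $t=1$.

Put $c=c_{12}$ and $\sigma_i=s_i(\tilde x)=|\langle a_i,d_{i'}\rangle|\mu_{i'}$, a positive multiple of $\mu_{i'}$. Then
\begin{equation}\label{slack}
s_i=\sigma_i-E_i-cE_{i'} .
\end{equation}
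Wherever $E_i<-\max_{[0,1]}(cE_{i'})$ we have $s_i>0$, and so $\dot E_i\ge0$. Since $E(0)=0$, it follows that
\begin{equation}\label{loop}
\max_{[0,1]}(-E_i)\le\max_{[0,1]}(cE_{i'}),\qquad i=1,2 .
\end{equation}

\emph{Step 2.} We prove two properties.
\begin{itemize}
\item[(a)] If $E_i(\bar t)=0$ and $\mu_{i'}>0$ on $]t,\bar t]$, then $V_i$ is constant and $E_i=0$ on $[t,\bar t]$.
\item[(b)] If $t>0$, $E_i(t)=0$ and $V_i<V_i(t)$ on $[0,t[$, then $E(t)=0$.
\end{itemize}

In case (ii), \eqref{loop} gives $E\ge0$. The curve $\tilde x$ lies on facets $3$ and $4$, so $x\in C$ gives $c_{13}E_1\le0$ and $c_{24}E_2\le0$. Thus $E\equiv0$.

In case (iii), $\tilde x$ lies on facet $3$, so $c_{13}E_1+c_{23}E_2\le0$. Together with \eqref{loop} this yields
$$\max(-E_i)\le c\max E_{i'}\le\frac{c\,c_{i3}}{c_{i'3}}\max(-E_i).$$
The last factor is less than $1$. Thus $E\ge0$, and then $E\equiv0$. In both of these cases $\Xi_i=\epsilon_iV_i$ and $s_i=\sigma_i$, and (a) and (b) follow at once.

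In case (i), \eqref{loop} reads $\max(-E_i)\le|c|\max(-E_{i'})$ with $|c|<1$, so $E\ge0$. By \eqref{slack}, $s_i>0$ wherever $E_i<\sigma_i$. Near a time at which $E_i=0<\sigma_i$, the nonnegative function $E_i$ is therefore nondecreasing, so it also vanishes just before that time. In the situation of (a), continuity then gives $E_i=0$ on $[t,\bar t]$. Hence $s_i>0$ on $]t,\bar t]$, and $\epsilon_iV_i=\Xi_i$ is constant there. In the situation of (b), we have $\Xi_i\le\epsilon_iV_i<\Xi_i(t)$ on $[0,t[$. So $\Xi_i$ increases arbitrarily close to $t$, and $0=s_i(t)=\sigma_i(t)+|c|E_{i'}(t)$. This forces $E_{i'}(t)=0$.

\emph{Step 3.} We construct the times $t_k$ by induction, with the additional property $E(t_k)=0$. The case $k=0$ is settled by \eqref{target} and Step 1. Suppose that at $t_k$ the only nonzero store is $X_i=(2^{-k},\zeta_k)$. Let $t^*$ be the last time before $t_k$ at which $\mu_i=0$.

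By (a), applied to $i'$, the function $V_{i'}$ is constant on $[t^*,t_k]$ and $E_{i'}(t^*)=0$. So $f_{i'}$ and $h_{i'}$ are constant there. The mass of $Y_{i'}=g_i-h_{i'}$ is then nonnegative, nondecreasing and zero at $t_k$. Thus $Y_{i'}=0$ and $g_i$ is constant on $[t^*,t_k]$. Writing $\Delta$ for increments over this interval, the balances of the other three stores give
$$\Delta f_i=(2^{-k},\zeta_k),\qquad X_{i'}(t^*)=\Delta g_{i'}=\Delta h_i .$$
As $(\Delta f_i,\Delta h_i)\in\Gamma$, we have $\Delta h_i=(2^{-k-1},\zeta_{k+1})$ with $\zeta_{k+1}$ as in \eqref{LP}. At $t^*$ the only nonzero store is $X_{i'}$. In particular $V_{i'}(t^*)>0$.

Let $t_{k+1}\in\,]0,t^*]$ be the first time at which $V_{i'}$ takes the value $V_{i'}(t^*)$. On $[t_{k+1},t^*]$ the functions $f_{i'},h_{i'}$ are constant. The stores $Y_{i'}$, $X_i$ and $Y_i$ are empty at $t^*$. Applying the monotonicity argument above to them, in this order, shows that $g_i$, then $(f_i,h_i)$, then $g_{i'}$ are constant too. So $z$, $x$ and $E$ are constant on $[t_{k+1},t^*]$. In particular $E_{i'}(t_{k+1})=0$, and (b) gives $E(t_{k+1})=0$. This completes the induction.

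The increment of $h_1+h_2$ over $[t_{k+1},t_k]$ is $(2^{-k-1},\zeta_{k+1})$, and its mass at $t_k$ is $r(t_k)=2^{-k}\to0$. This proves \eqref{total}.

\emph{Step 4.} Conversely, given \eqref{LP}, put $t_k=2^{-k}$, and let $i=1$ for even $k$ and $i=2$ for odd $k$. On the first third of $[t_{k+1},t_k]$, increase $g_{i'}$ at constant speed by $(2^{-k-1},\zeta_{k+1})$. On the rest, increase $(f_i,h_i)$ at constant speed by $((2^{-k},\zeta_k),(2^{-k-1},\zeta_{k+1}))$. Then $\dot z\in U$ and $z\in Z$. The function $V_i$ increases only while $\mu_{i'}=0$, that is, while $\tilde x$ is on facet $i$. So $x=\tilde x$ solves the inclusion, and \eqref{target} holds.
\end{proof}

\begin{lemma}\label{greedy}
The unique minimizer of $\sum_{k\ge1}|\zeta_k|_1$ subject to \eqref{LP} is given by $\zeta_0^*=\zeta_0$ and $\zeta^*_{k+1}=(A\zeta_k^*)^+$.
\end{lemma}
\begin{proof}
This sequence satisfies \eqref{LP} by the bound on the row sums. For any sequence satisfying \eqref{LP}, let $e_k=|\zeta_k-\zeta_k^*|_1$ and $\eta=(A\zeta_k)^+$. The bound on the column sums gives $|\eta-\zeta_{k+1}^*|_1\le e_k/4$. Since $\zeta_{k+1}\ge\eta\ge0$,
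$$|\zeta_{k+1}|_1=|\eta|_1+|\zeta_{k+1}-\eta|_1\ge|\zeta^*_{k+1}|_1+e_{k+1}-e_k/2 .$$
All the series converge and $e_0=0$. So the cost exceeds that of $\zeta^*$ by at least $\frac12\sum_ke_k$.
\end{proof}

\begin{theorem}\label{T2}
Let $C$ be a polyhedron with nonempty interior violating (AC), and let $F:[0,1]^d\to[0,1]^d$ be continuous and piecewise affine. There are $\vartheta\in\,]0,1[$, a linear map $\Pi$ and polyhedral problems $(P_y)$ on $C$, $y\in[0,1]^d$, with the following properties. They have $\ell\le1$, and they differ only by a translation of $C_T$ that is affine in $y$. Each $(P_y)$ has an optimal process, and none of its admissible controls is piecewise constant. For every optimal process there are times $1=\tau_0>\tau_1>\dots$ such that
$$\Pi z(\tau_k)=\vartheta^k\,(1,F^k(y)),\qquad k=0,1,\dots$$
\end{theorem}
\begin{proof}
Each component of $F$ is a maximum of minima of its affine pieces \cite{Ov}. Using $\max\{\alpha,\beta\}=\alpha+(\beta-\alpha)^+$ and $\alpha=\alpha^+-(-\alpha)^+$, we find matrices $A_1,\dots,A_L$, rational if $F$ is, such that
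$$(1,F(y))=(A_L\cdots(A_2(A_1(1,y))^+)^+\cdots)^+ .$$
Let $A_0$ be the block cyclic matrix that maps the $j$th block of coordinates to the next one by $A_j$, and the last block to the first by $A_L$. Take $A=\theta A_0$ with a small rational $\theta>0$, and put $\zeta(y)=((1,y),0,\dots,0)$. The orbit in Lemma \ref{greedy} starting at $\zeta(y)$ satisfies $\zeta^*_{Lk}=\theta^{Lk}\zeta(F^k(y))$, and its first block vanishes at all other steps.

Let $(P_y)=(P_{A,\zeta(y)})$, $\vartheta=\theta^L$ and $\tau_k=t_{Lk}$, and let $\Pi z$ be the first block of the $\R^l$ component of $X_1$. The assertions on optimal processes follow from Proposition \ref{rounds} and Lemma \ref{greedy}. Along any admissible process, $\mu_1(t_k)$ is alternately positive and zero. So $z$ is not piecewise affine.
\end{proof}

\begin{corollary}\label{undec}
Let $C$ be a polyhedron with nonempty interior violating (AC).
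\begin{itemize}
\item[\bf a)] For some polyhedral data, $\mathcal R$ is not semialgebraic.
\item[\bf b)] If $C$ is rational, there is a computable sequence of rational polyhedral problems on $C$, differing only in $C_T$ and all having optimal processes, with the following property. No algorithm returns, for every problem in the sequence, a point at distance less than $1/4$ from the end point of some optimal process.
\end{itemize}
\end{corollary}
\begin{proof}
a) Take $F(y)=\min\{2y,1\}$. By \eqref{total}, a fixed linear function takes the value $\sum_{k\ge1}\vartheta^k\min\{2^ky,1\}$ at every optimal end point of $(P_y)$. If $\mathcal R$ were semialgebraic, this function of $y$ would be semialgebraic by the Tarski--Seidenberg theorem. But it fails to be differentiable at every point $2^{-k}$, $k\geq1$.

b) We use the existence of two disjoint recursively enumerable sets that no recursive set separates \cite{Rog}, and the universality of counter machines \cite{Mi}. They give a counter machine with two halting states $q_0,q_1$ and the following property: no algorithm assigns to every input $\nu\in\mathbb N$ a bit that equals $i$ whenever the machine halts in $q_i$.

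Encode the state by a standard basis vector, and a counter with value $k$ by $2^{-k}$. Let halting configurations be fixed. One step of the machine is given by rational affine maps $F_\alpha$ on finitely many pairwise disjoint closed boxes $D_\alpha$. Each box specifies the state, and says whether each counter coordinate equals $1$ or lies in $[0,1/2]$. For a large integer $\Lambda$, the componentwise maximum
$$\max_\alpha\big(F_\alpha(y)-\Lambda\operatorname{dist}_\infty(y,D_\alpha)\mathbf 1\big),$$
truncated to $[0,1]$, extends these maps to a continuous rational piecewise affine map $F$ of the cube. Let $y_\nu$ encode the initial configuration for input $\nu$.

Form $A_0$ as above, and let $\chi_i$ be the coordinate of the first block that indicates the state $q_i$. Before multiplying by $\theta$, append four coordinates $\beta_0,\beta_1,\gamma_0,\gamma_1$, with new rows that send $\beta_i$ to itself and assign $\chi_i-\beta_i$ to $\gamma_i$. In \eqref{target} take $\zeta_0=(\zeta(y_\nu),1-\beta,\beta,0,0)$, leaving $\beta\in[0,1]$ free.

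By Proposition \ref{rounds} and Lemma \ref{greedy}, the least cost for a given $\beta$ is a constant plus the contribution of $\gamma_0$ and $\gamma_1$. That contribution is zero if the machine does not halt. It is a positive multiple of $\beta$ if the machine halts in $q_0$, and a positive multiple of $1-\beta$ if it halts in $q_1$. So optimal processes exist, and all of them have $\beta=i$ when the machine halts in $q_i$. Since $\beta$ is the difference of two coordinates of $z(1)$, an error less than $1/4$ in the end point would determine $\beta$ with error less than $1/2$. Rounding would then give the forbidden bit.
\end{proof}

\section{Classification of the Sweeping Sets for $(P)$}\label{Class}

It remains to consider sets that are not polyhedra, such as a ball or the lens in the example of \cite{PFS}. No smoothness is assumed.

\begin{proposition}\label{curved}
A compact convex set with nonempty interior that is not a polyhedron does not have the finite switching property, even if only polyhedral data are allowed.
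\end{proposition}
\begin{proof}
\emph{Step 1.} The set $C$ is the intersection of its supporting half spaces at the boundary points having a unique unit normal \cite[Theorem 18.8]{Ro}. So there are such points $x_1,x_2,\dots$ with distinct unit normals $a_1,a_2,\dots$ Passing to a subsequence, we assume that $x_j$ converges, that $a_j\to a$ with $a_j\ne a$, and that $(a_j-a)/|a_j-a|$ tends to a unit vector $e\perp a$. After thinning the sequence further and dropping its first terms, we have
\begin{gather*}
\langle e,a_j-a_{j+1}\rangle\ge\tfrac12|a_j-a_{j+1}|,\qquad|\langle e,a_j\rangle|\le\tfrac18,\\
\sum_j|a_j-a_{j+1}|\le\tfrac18,\qquad\sum_j|x_j-x_{j+1}|\le\tfrac14 .
\end{gather*}

Fix $M$. We define a discrete adjoint arc backwards by
$$p_M=e-\langle e,a_{M+1}\rangle a_{M+1},\qquad p_{j-1}=p_j-\lambda_ja_j,\qquad\lambda_j=\langle p_j,a_j\rangle .$$
Then $|p_j|\le1$ and $p_j\perp a_{j+1}$, so $\lambda_j=\langle p_j,a_j-a_{j+1}\rangle$. It follows first that $|p_j-e|\le1/4$, and then that
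\begin{equation}\label{lam}
\lambda_j\ge\tfrac14|a_j-a_{j+1}|>0,\qquad j=1,\dots,M .
\end{equation}

\emph{Step 2.} Take an interior point $x_0$ with $|x_0-x_1|\le1/4$, and let $0<\epsilon\le2^{-M-2}$. For $z=(\alpha_1,\beta_1,\dots,\alpha_M,\beta_M)$ set
\begin{gather*}
Z=\{1\ge\alpha_1\ge\beta_1\ge\dots\ge\alpha_M\ge\beta_M\ge0\},\\
Bz=\sum_j\alpha_j(x_j-x_{j-1})+\epsilon\sum_j2^j\beta_ja_j .
\end{gather*}
Let $\ell_k$ be the lengths of the columns of $B$; their sum is at most $1$. Take $U=\{u\ge0:\sum_k\ell_ku_k\le1\}$, $z_0=0$ and $T=1$, so that $\ell\le1$. Raising the coordinates of $z$ one after another attains the end point $(x_M,\mathbf 1)$. We claim that, for small $\epsilon$, this point cannot be attained with fewer than $M$ constant pieces. As $M$ is arbitrary, the proposition will follow.

Put $\alpha_0=1$, $\alpha_{M+1}=0$ and $\omega_j=\alpha_j-\alpha_{j+1}$. The $\omega_j$ are convex weights, so $\tilde x=\sum_{j=0}^M\omega_jx_j\in C$. With $\xi=Bu-\dot x\in N_C(x)$ we have
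\begin{equation}\label{disc}
x(t)-\tilde x(t)=\epsilon\sum_j2^j\beta_j(t)a_j-\int_0^t\xi\,ds ,
\end{equation}
and the left side is $O(\epsilon)$ by \eqref{L1}.

\emph{Step 3.} Suppose that the claim fails along a sequence $\epsilon\to0$. At each vertex of the polygon $z$ at most one weight exceeds $1/2$, and $\omega_0=1$ at the initial vertex. So, along a subsequence, there is a fixed $j_0\ge1$ with $\omega_{j_0}\le1/2$ at all times.

A supporting hyperplane of $C$ contains at most one of $x_1,\dots,x_M$, and does not contain $x_0$. Thus $\sum_j\omega_jx_j\in\partial C$ only if $\omega_j=1$ for some $j\ge1$. By compactness, the contact set $\{t:x(t)\in\partial C\}$ is the disjoint union of compact sets $\Sigma_1,\dots,\Sigma_M$, with $\omega_j=1-o(1)$ on $\Sigma_j$. On $\Sigma_j$ we have $x=x_j+o(1)$, and so every unit normal at $x$ is $a_j+o(1)$. The sets $\Sigma_j$ occur in this order in time because $z$ is nondecreasing, and $\Sigma_{j_0}$ is empty.

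By \eqref{disc}, $\int_{\Sigma_j}\xi\,dt=O(\epsilon)$, and hence $\int_{\Sigma_j}|\xi|\,dt=O(\epsilon)$. Along a subsequence, $\epsilon^{-1}\int_{\Sigma_j}\xi\,dt\to\eta_ja_j$, where $\eta_j\ge0$ and $\eta_{j_0}=0$. Define
$$\delta_0=0,\qquad\delta_j=\delta_{j-1}+(2^j-\eta_j)a_j .$$
The end point condition gives $\delta_M=0$.

We show by induction that $\langle a_j,\delta_j\rangle\ge0$ and $|\delta_j|\le2^{j+1}-2$. If $\eta_j=0$, then $\langle a_j,\delta_j\rangle\ge2^j-|\delta_{j-1}|\ge2$. If $\eta_j>0$, let $t$ be the last point of $\Sigma_j$. At that time $\beta_i=1-o(1)$ for $i<j$ and $\beta_i=o(1)$ for $i>j$. Hence
$$\epsilon^{-1}(x(t)-\tilde x(t))=\delta_j-2^j(1-\beta_j(t))a_j+o(1).$$
Since $\tilde x(t)\in C$, the left side has a nonnegative product with any unit normal at $x(t)$. In the limit, $\langle a_j,\delta_j\rangle\ge0$. In both cases $|\delta_j|\le|\delta_j+\eta_ja_j|\le|\delta_{j-1}|+2^j$, which completes the induction.

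Finally, $p_{j-1}\perp a_j$ gives $\langle p_j,\delta_j\rangle-\langle p_{j-1},\delta_{j-1}\rangle=\lambda_j\langle a_j,\delta_j\rangle$. Summing and using \eqref{lam}, we reach the contradiction $0=\langle p_M,\delta_M\rangle\ge2\lambda_{j_0}>0$.
\end{proof}

We can now collect our results.

\begin{theorem}\label{main}
Let $C\subset\R^n$ be a compact or polyhedral convex set with nonempty interior. The following are equivalent:
\begin{itemize}
\item[\bf a)] $C$ is a polyhedron satisfying (AC);
\item[\bf b)] $C$ has the finite switching property.
\end{itemize}
If $C$ is a polyhedron, they are also equivalent to each of the following:
\begin{itemize}
\item[\bf c)] every polyhedral problem $(P)$ on $C$ that has an admissible process has a piecewise constant optimal control;
\item[\bf d)] for all polyhedral data, $\mathcal R$ is a finite union of polytopes;
\item[\bf e)] for all polyhedral data, $\mathcal R$ is semialgebraic.
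\end{itemize}
If $C$ is a rational polyhedron, they are further equivalent to each of the following statements about the rational polyhedral problems $(P)$ on $C$ that have an optimal process:
\begin{itemize}
\item[\bf f)] some algorithm computes, for each of them, the rational nodes of a piecewise affine optimal process;
\item[\bf g)] some algorithm computes, for each of them, a point at distance less than $1/4$ from an optimal end point.
\end{itemize}
\end{theorem}
\begin{proof}
Assume a). Theorem \ref{T1} and Lemma \ref{RN} give b)--e). For rational data, an upper bound for the number of nodes can be computed, and \eqref{nodes} can be written with rational multiples of the normals. Solving the resulting finitely many rational linear programs gives f), and hence g).

Assume that a) fails. If $C$ is not a polyhedron, b) fails by Proposition \ref{curved}. If it is, b) and c) fail by Theorem \ref{T2}. Corollary \ref{undec} shows that d) and e) fail, and that f) and g) fail when $C$ is rational.
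\end{proof}

\begin{corollary}
Let $C$ be a polyhedron with nonempty interior in which no point lies on more than two facets, for instance a convex polygon. Then each of b)--e), and each of f) and g) if $C$ is rational, holds if and only if the active normals satisfy \eqref{angle} at every point of $C$.
\end{corollary}

\section{Example}

Let $C=\{x\in\R^2:\langle a_1,x\rangle\le0,\ \langle a_2,x\rangle\le0\}$, with unit normals and $c=\langle a_1,a_2\rangle\in\,]-1,1[$. Take $z=(t,w)$, $x_0=0$, $z_0=0$ and $T=1$, with the constraints
$$|\dot w|\le6,\qquad|w|\le2t .$$
Define $B$ by $y_1=\langle a_1,Bz\rangle=w-t$ and $y_2=\langle a_2,Bz\rangle=-w-t$. The wedge is thus withdrawn along its axis at constant speed while a scalar control shakes it sideways. The end point is free. We maximize the total reaction $\Xi_1(1)$ of the first wall, which is a linear function of $(x(1),z(1))$. By \eqref{Sk},
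\begin{equation}\label{ex}
\Xi_i(t)=\max_{[0,t]}\,(y_i-c\,\Xi_{i'}).
\end{equation}

If $c\ge0$, then $\Xi_1(1)\le\max y_1\le1$. The constant control $\dot w=2$ attains this bound.

Now let $c=-\kappa<0$. The functions $\omega_1=6t-w$ and $\omega_2=6t+w$ are nondecreasing. They satisfy $\omega_i\ge\omega_{i'}/2$ and $y_i=(5\omega_{i'}-7\omega_i)/12$. Put
$$\lambda=\frac1{8-4\kappa},\qquad D=\max_{i,t}\big(\Xi_i(t)-\lambda\omega_{i'}(t)\big)\ge0 .$$
Since $\kappa\lambda<1/4$ and $\lambda=\frac18+\frac{\kappa\lambda}2$, we obtain from \eqref{ex}
\begin{equation}\label{ex2}
\Xi_i(t)\le\max_{[0,t]}\Big(\tfrac5{12}\omega_{i'}-\big(\tfrac7{12}-\kappa\lambda\big)\omega_i\Big)+\kappa D\le\lambda\omega_{i'}(t)+\kappa D .
\end{equation}
Hence $D\le\kappa D$, so $D=0$ and $\Xi_1(1)\le8\lambda=2/(2-\kappa)$. Consider the control
\begin{equation}\label{opt}
\dot w(t)=6(-1)^k\qquad\mbox{for }t\in\,]2^{-k-1},2^{-k}[,\quad k=0,1,\dots
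\end{equation}
It gives $w(2^{-k})=(-1)^k2^{1-k}$, so it is admissible. Iterating \eqref{ex} yields $\Xi_1(1)\ge\sum_{k\geq0}(\kappa/2)^k=2/(2-\kappa)$. Thus it is optimal.

It is also the only optimal control. Optimality requires $\omega_2(1)=8$ and $\Xi_1(1)=\lambda\omega_2(1)$. Whenever $\Xi_i(t)=\lambda\omega_{i'}(t)$, equality in \eqref{ex2} provides a time $s\le t$ with
$$\omega_{i'}(s)=\omega_{i'}(t),\qquad\omega_i(s)=\omega_{i'}(s)/2,\qquad\Xi_{i'}(s)=\lambda\omega_i(s).$$
As $\omega_1+\omega_2=12t$, induction gives $w(2^{-k})=(-1)^k2^{1-k}$ for all $k$. The bound $|\dot w|\le6$ then forces \eqref{opt}.

In this example, therefore, a constant control is optimal for every wedge satisfying \eqref{angle}, while for every other wedge the unique optimal control switches infinitely often.

\end{document}
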